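\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hd}{H_{\mathrm d}}
\newcommand{\uW}{\underline{W}}
\newcommand{\Reg}{\operatorname{Reg}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Hierarchical Solomonoff Induction:\\ Matching Every Learning Algorithm on Every I.I.D.\ Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Solomonoff Induction, or HSI, has been proposed as an upper bound on what can be learned from a dataset. Its known guarantee depends on the complexity of the data source, and is empty when the source is incomputable.
We prove a guarantee that does not depend on the source. There is one enumerable hyperprior whose cumulative log loss exceeds that of any computable learner $\nu$ by at most $K(\nu)+O(1)$ bits. The bound holds for the expected maximum over all dataset sizes, on every i.i.d.\ or exchangeable source of documents. It follows from an effective complete class theorem: on such sources, every computable learner is matched within a constant by a computable mixture of i.i.d.\ models.

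We also determine the limits of this result. The hyperprior must be continuous: the original, discrete HSI pays an extra term that grows more slowly than any computable rate, and we find this term up to a constant. The competitor must be computable: against Solomonoff Induction on the concatenated documents, the worst regret of HSI on datasets of size at most $n$ is $\log n\pm O(\log\log n)$, and no enumerable hyperprior does better.
\end{abstract}

\section{Introduction}

An ideal model of machine learning should learn at least as well as any algorithm that could be written down.
For individual sequences, \textit{Solomonoff Induction}, or \textit{SolInd}, meets this standard, because it multiplicatively dominates every computable predictor~\citep{Solomonoff1964,LiVitanyi2019}.
Training data, however, usually form an unordered collection of documents.
For this setting \citet{Young2026} introduced \textit{Hierarchical Solomonoff Induction}, or \textit{HSI}, which places a hyperprior on models of a single document and conditions it on the dataset.
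Young proposes HSI as a bound on what Large Language Models (LLMs) and other learning systems can achieve.

The evidence for this proposal is a bound on the excess loss of HSI in terms of the complexity of the true source.
It is weakest in the cases of most interest. The distribution of human text may have no short description, or no description at all, while a training algorithm fits in a few pages.
Solomonoff's dominance argument does not close this gap.
A learner may treat its examples differently according to their order, so it need not be a mixture of i.i.d.\ models, and on particular datasets it can be exponentially more accurate than every such mixture.
Averaging it over orderings does not help either: the averages need not be mixtures of i.i.d.\ models, nor consistent from one dataset size to the next.

We prove that the proposal is nevertheless correct, after one change: the hyperprior must be allowed to draw infinitely many random bits when choosing a model.
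Write $H$ for the resulting predictor.
Our main result, Theorem~\ref{thm:main}, is that for \textbf{every computable learner} $\nu$ and \textbf{every distribution} $p$ on documents,
\begin{equation}\label{eq:headline}
\E_p\Bigl[\,\sup_{n\geq1}\ \log^+\frac{\nu(x_1,\dots,x_n)}{H(x_1,\dots,x_n)}\Bigr]\ \leq\ K(\nu)+O(1),
\end{equation}
where $x_1,x_2,\dots$ are drawn independently from $p$.
Here $K(\nu)$ is the length of the learning algorithm. The constant does not depend on $\nu$, on $p$, or on the lengths of the documents.

Neither the change nor the computability of $\nu$ can be dropped.
Young's discrete HSI satisfies~\eqref{eq:headline} with an extra term $S(n)=-\log\sum_{N\geq n}2^{-K(N)}$, and pays this term even against Laplace's rule (Theorems~\ref{thm:main} and~\ref{thm:laplace}).
If the competitor is SolInd itself, the extra term is at most $K(n)$, and every enumerable hyperprior pays about $\log n$ infinitely often (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

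The closest earlier result that we know is due to \citet{Ryabko2018}. For any class of measures on a finite alphabet and any predictor, it shows that some prior on the class has expected regret at most $8\log n+O(\log\log n)$.
That prior depends on the competitor and is not obtained effectively.
For the i.i.d.\ class, we obtain constant regret on an infinite alphabet, with a single enumerable prior for all competitors.

\section{Setup}

\subsection{Preliminaries and Notation}

Logarithms are binary, $\ln$ is the natural logarithm, and $\log^+=\max(\log,0)$.
We write $K$ for prefix complexity. \textit{Enumerable} means lower semicomputable.
We use the coding theorem: if $v\geq0$ is enumerable and $\sum_i v(i)\leq1$, then $v(i)\leq C2^{-K(i)}$~\citep{LiVitanyi2019}.
The letter $C$ denotes positive constants, which may change between occurrences and never depend on the learner, the source or the dataset.

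Fix an infinite, decidable, prefix-free set $\D$ of binary strings, called \textit{documents}; for example, the strings that end at their first end-of-document marker.
A \textit{dataset} is a finite sequence $X=(x_1,\dots,x_n)$ of documents, of size $|X|=n$. We write $X_{1:n}$ for the first $n$ terms of a finite or infinite sequence.
A \textit{semimeasure} on datasets is a function $\rho:\D^*\to[0,1]$ with $\sum_{x\in\D}\rho(Xx)\leq\rho(X)$.

A \textit{learner} is a computable probability measure $\nu$ on $\D^\infty$, with $\nu(X)$ the probability of beginning with $X$.
Any algorithm that maps each training set to a computable distribution for the next document defines a learner, and $-\log\nu(X)$ is its cumulative log loss.
We write $K(\nu)$ for the length of a shortest self-delimiting program computing $\nu$.

A \textit{model} is a function $q:\D\to[0,1]$ with $\sum_xq(x)\leq1$. It acts on datasets by $q(X)=\prod_tq(x_t)$.
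It is \textit{finite} if it has finite support and rational values.
A \textit{source} is any model $p$ of total mass $1$; it need not be computable.
Under $\Pr_p$ and $\E_p$, the sequence $X$ is i.i.d.\ with law $p$.
The \textit{regret} of a predictor $W$ against $\rho$ is
\[
\Reg_n(W,\rho)=\log\frac{\rho(X_{1:n})}{W(X_{1:n})},\qquad n\geq1.
\]
A ratio with numerator $0$ is read as $0$, and $\Reg^+_n=\max(\Reg_n,0)$.

\subsection{Solomonoff Induction}

Let $M$ be the Solomonoff prior on binary strings, and let $M(X)$ be its value on the concatenation of the documents in $X$.
Since $\D$ is prefix-free, $M$ is an enumerable semimeasure on datasets.

Conversely, an enumerable semimeasure $\rho$ on datasets extends to one on binary strings. A string that is not a concatenation of documents has the form $Xz$, where no prefix of $z$ is a document, and we give it the sum of $\rho(Xx)$ over documents $x$ extending $z$.
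So for every uniformly enumerable family $(\rho_N)$ there is a $C$ with
\begin{equation}\label{eq:Mdom}
M(X)\geq C^{-1}2^{-K(N)}\rho_N(X).
\end{equation}

\subsection{Hyperpriors}

An \textit{enumerable hyperprior} is a randomised algorithm that prints a finite or infinite sequence of finite models $q_1\leq q_2\leq\cdots$.
Let $q_\infty$ be their supremum, or $0$ if nothing is printed.
The \textit{mixture} of the hyperprior is
\[
W(X)=\E\,q_\infty(X),
\]
where the expectation is over the random bits of the algorithm.
It is an enumerable semimeasure and is invariant under reordering of $X$.
Any randomised algorithm becomes a hyperprior if we discard each output that is not a finite model at least as large as the last one kept. This gives an effective list of all enumerable hyperpriors, with mixtures $W_1,W_2,\dots$.

A hyperprior is \textit{total} if it almost surely prints infinitely many models. In that case we also use
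\[
\uW(X)=\E\,q_{|X|}(X)\leq W(X),
\]
which consults only the $n$th model on datasets of size $n$.

\subsection{De Finetti's Theorem}

Every exchangeable law on $\D^\infty$ is a mixture of i.i.d.\ sources~\citep{HewittSavage1955}.
Our upper bounds hold uniformly over sources, so by integration they all hold for exchangeable data too.

\citet{FreerRoy2012} showed that a computable exchangeable law has a computable mixing measure.
\citet{Young2026} suggests extending this to enumerable semimeasures as a route to the optimality of HSI.
We need a different route, because the extension fails.

\begin{lemma}\label{lem:definetti}
There is a mixture of models that is an enumerable semimeasure on datasets, but is not the mixture of any enumerable hyperprior.
\end{lemma}
\begin{proof}
Computably choose distinct documents $y_e,z_e$ for $e\geq1$, and let $A$ be the halting set.
If $e\notin A$, put weight $2^{-e}$ on the model with values $(\frac14,\frac14)$ on $(y_e,z_e)$ and $0$ elsewhere.
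If $e\in A$, divide this weight equally between $(\frac12,\frac18)$ and $(\frac18,\frac12)$.
On a dataset of $k$ copies of $y_e$ and $l$ copies of $z_e$, the second choice multiplies the contribution of $e$ by $(2^{k-l}+2^{l-k})/2\geq1$. The mixture is therefore enumerable.

Suppose that an enumerable hyperprior has the same mixture.
The mixture determines all moments of the bounded pair $(q_\infty(y_e),q_\infty(z_e))$, and hence its law.
The probability that both entries exceed $\frac15$ is enumerable uniformly in $e$, and is positive exactly when $e\notin A$.
This makes the complement of $A$ computably enumerable, a contradiction.
\end{proof}

\section{Optimality of Hierarchical Solomonoff Induction}

\subsection{Definition}

Let $(U_i)$ be a standard enumeration of monotone machines, and let $P_{U_i}(x)$ be the probability that the output of $U_i$ on random input begins with $x$. Restricted to $\D$, this is a model.
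We define \textit{discrete HSI} and \textit{continuous HSI} by
\[
\Hd(X)=\sum_i2^{-K(i)}\prod_tP_{U_i}(x_t),\qquad H(X)=\sum_e2^{-K(e)}W_e(X).
\]
The first is Young's predictor, with the largest possible enumerable weights up to a constant.
The second adds a tape of random bits that is shared by all documents in a dataset.

An algorithm can select $i$ with probability $2^{-K(i)}$, and otherwise run forever.
So on nonempty datasets both predictors are mixtures of enumerable hyperpriors, and
\begin{equation}\label{eq:chain}
\Hd\leq CH,\qquad H\leq CM.
\end{equation}

The difference between $H$ and $\Hd$ will be measured by
\[
S(n)=-\log\sum_{N\geq n}2^{-K(N)}.
\]
This function tends to infinity.
For every computable, nondecreasing, unbounded integer function $f\geq2$ we have $S(n)\leq2\log f(n)+O_f(1)$, because the least $N$ with $f(N)>f(n)$ exceeds $n$ and can be computed from $f(n)$.

\begin{lemma}\label{lem:dom}
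(i) If $v$ is an enumerable weight function on finite models with total weight at most $1$, then $\sum_qv(q)q(X)=O_v(\Hd(X))$.

(ii) If the $e$th hyperprior is total, then
\[
H(X)\geq2^{-K(e)}\uW_e(X),\qquad \Hd(X)\geq C^{-1}2^{-K(e)-S(|X|)}\uW_e(X).
\]
\end{lemma}
\begin{proof}
From a finite model $q$ we can compute a machine $U_i$ with $P_{U_i}=q$ on $\D$. Transferring the weights $v$ to these indices and applying the coding theorem gives (i).

The first bound in (ii) is immediate. For the second, apply (i) to
\[
v(q)=\sum_{e,N}2^{-K(e)-K(N)}\Pr[\text{the $N$th model printed by hyperprior $e$ is }q].
\]
Keep the terms with the given $e$ and $N\geq|X|$, and use $q_N\geq q_{|X|}$.
\end{proof}

\subsection{Building a Hyperprior Level by Level}

An enumerable hyperprior cannot withdraw weight from a model once it has printed it.
Choosing a suitable prior separately for each dataset size would therefore spend new weight at every size.
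We instead refine one prior along a tree of increasingly precise models.
The competitor is divided among the branches of the same tree, and we choose the weights so that a potential stays bounded on \textit{every} branch.

We use the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma~\citep{KKM1929}: if $F_1,\dots,F_r$ are closed subsets of the probability simplex in $\mathbb R^r$, and every point $\beta$ lies in some $F_d$ with $\beta_d>0$, then the sets have a common point.

For a finite model $q$, let $\bar q$ be the distribution on $\D\cup\{\bot\}$ that gives the missing mass to a new symbol $\bot$.
Semimeasures on datasets are set to $0$ on sequences containing $\bot$.

\begin{lemma}\label{lem:tree}
Suppose we are given programs computing:
\begin{itemize}
\item integers $0=b_0<b_1<\cdots$, and a rooted tree in which every node has a finite, nonempty list of children;
\item a finite model $q_c$ for each node $c$, with $q_c\leq q_d$ whenever $d$ is a child of $c$;
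\item a semimeasure $\rho_c$ for each node, with $\sum_{d\text{ child of }c}\rho_d\leq\rho_c$.
\end{itemize}
Then we can compute positive rational weights $w(c)$, equal to $1$ at the root and with $w(c)=\sum_{d\text{ child of }c}w(d)$, that have the following property.

Consider the total hyperprior that draws a path, visiting each node $c$ with probability $w(c)$, and prints the model of its depth-$i$ node at steps $b_{i-1}<N\leq b_i$.
Let $c_0,c_1,\dots$ be any path from the root. Let $X'$ have independent coordinates, with $x'_t\sim\bar q_{c_i}$ for $b_{i-1}<t\leq b_i$. Then
\begin{equation}\label{eq:tree}
\E\Biggl[\,\sup_{i\geq1}\ \max_{b_{i-1}<n\leq b_i}\sqrt{\frac{\rho_{c_{i-1}}(X'_{1:n})}{\uW(X'_{1:n})}}\,\Biggr]\leq3.
\end{equation}
The weights at depth $i$ are computed using only the data at depths at most $i$.
\end{lemma}
\begin{proof}
For a node $c$ of depth $j$, let $\mu_c$ be the law of $X'_{1:b_j}$ for any path through $c$. We also write $\mu_c$ for its marginals on shorter prefixes. Let $T_c$ be its finite support in length $b_j$.
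We define $w(c)$ and numbers $R_c(X)\geq1$ for $X\in T_c$ by induction, maintaining
\begin{equation}\label{eq:potential}
\Phi(c):=\sum_{X\in T_c}\left(\mu_c(X)\sqrt{R_c(X)}+\frac{\rho_c(X)}{w(c)\sqrt{R_c(X)}}\right)<3.
\end{equation}
The first term records the regret incurred so far, and the second reserves enough to pay for future regret.
At the root, $T_c$ contains only the empty sequence. Taking $w=R=1$ gives $\Phi\leq2$.

Suppose that $c$ has depth $j-1$ and satisfies~\eqref{eq:potential}.
Let $\alpha$ be any strictly positive probability vector on its children. Tentatively put $w(d)=\alpha_dw(c)$ and
\[
V(Z)=\sum_{d\text{ child of }c}w(d)\mu_d(Z),\qquad b_{j-1}\leq|Z|\leq b_j.
\]
For $Z$ with $V(Z)>0$, define the running maximum
\[
R(Z)=\max\left\{R_c(Z_{1:b_{j-1}}),\ \max_{b_{j-1}<n\leq|Z|}\frac{\rho_c(Z_{1:n})}{V(Z_{1:n})}\right\},
\]
and let $R_d$ be the restriction of $R$ to $T_d$. Write $\Phi_d(\alpha)$ for the resulting value of $\Phi(d)$.

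We first show that every $\alpha$ is good on average.
Put $G(Z)=V(Z)\sqrt{R(Z)}+\rho_c(Z)/\sqrt{R(Z)}$.
For a one-symbol extension $Zz$ with $V(Zz)>0$,
\[
G(Zz)\leq V(Zz)\sqrt{R(Z)}+\frac{\rho_c(Zz)}{\sqrt{R(Z)}}.
\]
This is an equality if $R(Zz)=R(Z)$. Otherwise $R(Zz)=\rho_c(Zz)/V(Zz)$, so $G(Zz)=2\sqrt{V(Zz)\rho_c(Zz)}$, and it is the AM--GM inequality.
Summing over $z$ gives $\sum_zG(Zz)\leq G(Z)$. Here and below, $G$ is summed only where $V>0$.
Now $\sum_d\rho_d\leq\rho_c$, and $V=w(c)\mu_c$ in length $b_{j-1}$. Hence
\[
\sum_dw(d)\Phi_d(\alpha)\leq\sum_{|Z|=b_j}G(Z)\leq\sum_{|Z|=b_{j-1}}G(Z)=w(c)\Phi(c),
\]
that is, $\sum_d\alpha_d\Phi_d(\alpha)\leq\Phi(c)$.

We next find one $\alpha$ that is good for all children.
Each $\Phi_d$ is nonnegative and continuous on strictly positive vectors, since $T_d$ does not depend on $\alpha$.
Choose $\eta\in(0,1)$ with $B:=\Phi(c)/(1-\eta)<3$.
For $\beta$ in the closed simplex, let $\alpha(\beta)=(1-\eta)\beta+\eta u$, where $u$ is uniform.
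Then $\sum_d\beta_d\Phi_d(\alpha(\beta))\leq B$, so the closed sets $F_d=\{\beta:\Phi_d(\alpha(\beta))\leq B\}$ satisfy the hypothesis of the KKM lemma.
At a common point, every $\Phi_d$ is less than $3$. By continuity this also holds at some strictly positive rational $\alpha$.
The numbers $\Phi_d(\alpha)$ are computable, so a dovetailed search finds such an $\alpha$. This completes the induction.

Finally, if $Z$ contains no $\bot$ and $b_{j-1}<|Z|\leq b_j$, then $\mu_d(Z)\leq q_d(Z)$ because the models increase along paths. Thus $V(Z)\leq\uW(Z)$.
It follows that $R_{c_j}(X'_{1:b_j})$ bounds all the ratios in~\eqref{eq:tree} with $i\leq j$.
By~\eqref{eq:potential}, its square root has expectation less than $3$. Let $j\to\infty$ and apply monotone convergence.
\end{proof}

\subsection{Matching a Learner}

To apply Lemma~\ref{lem:tree}, we divide the competitor among the branches according to the empirical frequencies of its own future output.
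This is where its computability is needed.
On i.i.d.\ data, the frequencies identify the branch containing the source.
They do so only after a delay, so we use two trees that cover alternate periods of time.
We also shift the boundaries between branches at random, so that any given source is unlikely to lie near one.

\begin{lemma}\label{lem:bounded}
Let $A_1\subseteq A_2\subseteq\cdots$ be a computable list of finite nonempty sets with union $\D$.
Let $\rho$ be a computable semimeasure with $\rho(X)=0$ unless $x_t\in A_t$ for all $t\leq|X|$.
From these data and a rational $\delta\in(0,1)$, we can compute a total hyperprior and a program for its mixture $W$ such that, for every source $p$,
\[
\Pr_p\bigl[\exists n:\ \rho(X_{1:n})>4\delta^{-2}\,\uW(X_{1:n})\bigr]\leq20\delta.
\]
\end{lemma}
\begin{proof}
\textit{Scales.}
Put $n_1=1$. Given $n_j$, let $D_j=A_{n_j}$. Choose, in order, a rational $h_j>0$, a power of two $k_j$, and an integer $n_{j+1}>n_j$ such that, with $\gamma_j=h_j/k_j$,
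\begin{equation}\label{eq:scales}
n_j|D_j|h_j\leq\delta2^{-j},\qquad\frac{2|D_j|}{k_j}\leq\delta2^{-j},\qquad\frac{|D_j|}{n_{j+1}\gamma_j^2}\leq\delta2^{-j}.
\end{equation}

\textit{Labels.}
Let $s=(s_j)$ be independent shifts, with $s_j$ uniform on $\{0,\dots,k_j-1\}$, and put $\Lambda_j=s_j\gamma_j+h_j\mathbb Z$.
To \textit{round} $v\in[0,1]$ at level $j$, take the largest element of $\Lambda_j\cup\{0\}$ that is at most $v$. The result lies in $(v-h_j,v]$.

A \textit{level-$j$ label} is a function $\ell_j:\D\to\gamma_j\mathbb Z\cap[0,1]$ that vanishes outside $D_j$.
The \textit{true label} of $p$ is obtained by rounding $p(x)$ for each $x\in D_j$.
The \textit{estimated label} of a sequence is obtained by rounding, for each $x\in D_j$, the frequency of $x$ among its first $n_{j+1}$ documents.

These labels agree at $x$ if the frequency differs from $p(x)$ by less than $\gamma_j$ and $\Lambda_j$ misses the open interval $(p(x)-\gamma_j,p(x)+\gamma_j)$.
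The first condition fails with probability at most $1/(n_{j+1}\gamma_j^2)$, by Chebyshev's inequality.
The second fails with probability at most $2/k_j$, since the interval contains at most two points of $\gamma_j\mathbb Z$.
By~\eqref{eq:scales}, over the joint choice of $s$ and $X$,
\begin{equation}\label{eq:labels}
\Pr[\text{some estimated label differs from the true label}]\leq2\delta.
\end{equation}

\textit{Trees.}
Fix $s$ and $\sigma\in\{0,1\}$. Put $b_0=0$ and $b_i=n_{2i-\sigma}$ for $i\geq1$.
A node of depth $i$ is a sequence of labels $c=(\ell_{2-\sigma},\ell_{4-\sigma},\dots,\ell_{2i-\sigma})$ satisfying two conditions:
\begin{itemize}
\item their pointwise maximum $q_c$ is a model;
\item $\ell_{j'}(x)\leq\ell_j(x)+h_j$ whenever $j<j'$ are among its levels and $x\in D_j$.
\end{itemize}
The root is the empty sequence, with $q_c=0$ and $\rho_c=\rho$.
Each node has finitely many children, including the one obtained by appending the zero label.
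The true labels of any source $p$ form a path, along which $q_c\leq p$.

Let $c$ have depth $i\geq1$, and put $a=n_{2i-\sigma+1}$.
For $|X|\geq a$, set $\rho_c(X)=\rho(X)$ if the estimated labels of $X$ at the levels of $c$ are the entries of $c$, and set $\rho_c(X)=0$ otherwise.
For $|X|<a$, let $\rho_c(X)$ be the sum of $\rho_c(Y)$ over the extensions $Y$ of $X$ with $|Y|=a$.
Only the finitely many $Y\in A_1\times\dots\times A_a$ contribute, so $\rho_c$ is a computable semimeasure given $s$.

The inequality $\sum_{d\text{ child of }c}\rho_d\leq\rho_c$ holds on datasets long enough to determine the next estimated label. It passes to shorter datasets by summation, since $\rho_c$ is a semimeasure.
Lemma~\ref{lem:tree} therefore supplies a total hyperprior, for which we write $\uW_{s,\sigma}$.

Our hyperprior chooses $\sigma$ uniformly, draws the shifts as they are needed, and runs this construction. Thus
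\[
\uW=\tfrac12\,\E_s\bigl[\uW_{s,0}+\uW_{s,1}\bigr].
\]
Its mixture is computable. Indeed, the weights at each depth depend on finitely many shifts, so the law of the node at that depth is computable. If the node $c$ ends at level $j$, the second condition on nodes gives $q_c\leq q_\infty\leq q_c+h_j$ on $D_j$. Once $D_j$ contains the documents of $X$, the node determines $q_\infty(X)$ to within $|X|h_j$.

\textit{Analysis.}
Fix $p$. For given $s$ and $\sigma$, let $c_0,c_1,\dots$ be the path of true labels.
Form $X'$ from $X$ by independently erasing coordinates: for $b_{i-1}<t\leq b_i$, replace $x_t$ by $\bot$ with probability $1-q_{c_i}(x_t)/p(x_t)$.
Then $X'$ has the law used in Lemma~\ref{lem:tree}.
By Markov's inequality, with probability at least $1-3\delta$,
\begin{equation}\label{eq:good}
\rho_{c_{i-1}}(X'_{1:n})\leq\delta^{-2}\,\uW_{s,\sigma}(X'_{1:n})\qquad\text{for all $i$ and }b_{i-1}<n\leq b_i.
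\end{equation}
For $b_{i-1}<t\leq b_i$ and $j=2i-\sigma$, we have $A_t\subseteq D_j$ and $p-q_{c_i}\leq h_j$ on $D_j$.
The probability that some $x_t$ belonging to $A_t$ is erased is therefore at most $\sum_jn_j|D_j|h_j\leq\delta$.

Do this for both values of $\sigma$.
With~\eqref{eq:labels}, we find that outside an event of probability $2\delta+2(3\delta+\delta)=10\delta$, all estimated labels are true, \eqref{eq:good} holds for both trees, and no $x_t\in A_t$ is erased.

Suppose that all this happens, and take $n$ with $\rho(X_{1:n})>0$.
Let $j$ be least with $n\leq n_j$, and write $j=2i-\sigma$. In tree $\sigma$ we have $b_{i-1}<n\leq b_i$.
All of $x_1,\dots,x_n$ lie in their sets $A_t$, so $X'_{1:n}=X_{1:n}$.
Either $c_{i-1}$ is the root, or its labels are estimated from the first $n_{j-1}<n$ documents. In both cases $\rho_{c_{i-1}}(X_{1:n})=\rho(X_{1:n})$.
So with probability at least $1-10\delta$ over $s$ and $X$,
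\begin{equation}\label{eq:both}
\rho(X_{1:n})\leq\delta^{-2}\bigl(\uW_{s,0}(X_{1:n})+\uW_{s,1}(X_{1:n})\bigr)\qquad\text{for all }n.
\end{equation}
By Markov's inequality, for all $X$ outside a set of probability $20\delta$, the shifts satisfying~\eqref{eq:both} have probability at least $\frac12$.
Averaging over those shifts gives $\uW(X_{1:n})\geq\delta^2\rho(X_{1:n})/4$ for all $n$.
\end{proof}

It remains to remove the restriction to the finite sets $A_t$.

\begin{theorem}\label{thm:match}
From a program for a learner $\nu$, we can compute a total hyperprior whose mixture $W$ is computable and such that, for every source $p$ and integer $k\geq1$,
\[
\Pr_p\Bigl[\,\sup_n\Reg_n(\uW,\nu)>3k+4\Bigr]\leq40\cdot2^{-k}.
\]
The same bound holds for $W$, since $W\geq\uW$.
\end{theorem}
\begin{proof}
Since $\nu$ is a computable probability measure, we can compute finite nonempty sets $E_1\subseteq E_2\subseteq\cdots$ with union $\D$ and
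\[
\nu(x_1,\dots,x_r\in E_r)>1-16^{-r}.
\]
For a finite or infinite sequence $X$, let $L(X)$ be the least $i\geq0$ such that $x_t\in E_{i+t}$ for all $t$, or $\infty$ if there is none.
This is finite on datasets and cannot decrease under extension.
For $i\geq1$,
\[
\nu(L\geq i)\leq\sum_{t\geq1}16^{-(i-1+t)}\leq2\cdot16^{-i},
\]
and the final bound is trivial for $i=0$. Define
\[
\rho_i(X)=\begin{cases}\frac12\,16^i\,\nu\{Y\in\D^\infty:Y\text{ extends }X,\ L(Y)\geq i\}&\text{if }L(X)\leq i,\\0&\text{otherwise.}\end{cases}
\]
These are semimeasures. They are uniformly computable, because the tail of the series above bounds the error made by testing $L(Y)\geq i$ on only finitely many coordinates.
Each satisfies the hypothesis of Lemma~\ref{lem:bounded} with $A_t=E_{i+t}$.
If $L(X)=i$, then $\nu(X)=2\cdot16^{-i}\rho_i(X)$.

For $i\geq0$ and $k\geq1$, apply Lemma~\ref{lem:bounded} to $\rho_i$ with $\delta=2^{-i-k}$, obtaining $\uW_{i,k}$.
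Run this hyperprior with probability $2^{-i-k-1}$. These probabilities sum to $1$, so the result is total and has a computable mixture.

Fix $k$. Outside an event of probability $\sum_i20\cdot2^{-i-k}=40\cdot2^{-k}$, we have $\rho_i(X_{1:n})\leq4^{i+k+1}\uW_{i,k}(X_{1:n})$ for all $i$ and $n$.
Taking $i=L(X_{1:n})$ gives
\[
\nu(X_{1:n})\leq2\cdot16^{-i}\cdot4^{i+k+1}\cdot2^{i+k+1}\,\uW(X_{1:n})\leq2^{3k+4}\,\uW(X_{1:n}).\qedhere
\]
\end{proof}

\subsection{Optimality Properties}

\begin{theorem}\label{thm:main}
There is a constant $C$ such that, for every learner $\nu$, every source $p$ and every integer $k\geq0$,
\[
\Pr_p\Bigl[\,\sup_n\Reg_n(H,\nu)>K(\nu)+3k+C\Bigr]\leq2^{-k},\qquad
\E_p\Bigl[\,\sup_n\Reg^+_n(H,\nu)\Bigr]\leq K(\nu)+C.
\]
Both bounds also hold with $\Reg_n(H,\nu)$ replaced by $\Reg_n(\Hd,\nu)-S(n)$.
\end{theorem}
\begin{proof}
The index $e$ of the hyperprior in Theorem~\ref{thm:match} is computed from a program for $\nu$, so $K(e)\leq K(\nu)+C$.
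By Lemma~\ref{lem:dom}(ii), both $\Reg_n(H,\nu)$ and $\Reg_n(\Hd,\nu)-S(n)$ are at most $\Reg_n(\uW_e,\nu)+K(\nu)+C$.
Theorem~\ref{thm:match} with $k+6$ in place of $k$ gives the tail bounds. Summing the tails gives the expectations.
\end{proof}

The term $K(\nu)$ is necessary. If $\nu$ and $p$ both repeat one document $x$, then $K(\nu)\leq K(x)+C$, while the coding theorem gives $-\log H(x)\geq K(x)-C$.
The term $S(n)$ is also necessary, at every $n$.

\begin{theorem}\label{thm:laplace}
Let $\nu$ be Laplace's rule on two fixed documents $y,z$, that is, the uniform mixture of the sources on $\{y,z\}$.
For every $n$ there is such a source $p$ with $\E_p\Reg_n(\Hd,\nu)\geq S(n)-C$.
\end{theorem}
\begin{proof}
Let $J=\lceil n^{1/8}\rceil$ and $\theta_i=P_{U_i}(y)$.
Let $B$ be the set of datasets in $\{y,z\}^n$ whose number of copies of $y$ differs from $n\theta_i$ by more than $n^{3/4}$ for every $i<J$.
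Under $\nu$ this number is uniform on $\{0,\dots,n\}$, so $\nu(B)\geq1-Cn^{-1/8}$.

On $\{y,z\}$, the model $P_{U_i}$ is bounded by the source $(\theta_i,1-\theta_i)$. For $i<J$, Chebyshev's inequality shows that it gives $B$ mass at most $n^{-1/2}$.
The other machines have total weight
\[
\sum_{i\geq J}2^{-K(i)}\leq C\sum_{i\geq J}2^{-K(i^8)}\leq C2^{-S(n)}.
\]
Since $S(n)\leq2\log\log(n+3)+C$, we obtain $\Hd(B)\leq C2^{-S(n)}$.
The log-sum inequality on $B$ and its complement now gives
\[
\E_\nu\Reg_n(\Hd,\nu)\geq\nu(B)\log\frac1{\Hd(B)}-1\geq S(n)-C.
\]
The left side is an average over sources, so some source attains at least this value.
\end{proof}

\subsection{Comparison of HSI and SolInd}

By~\eqref{eq:chain}, SolInd on the concatenated documents never loses more than a constant to HSI.
We now determine how much it can gain on i.i.d.\ data.
Theorem~\ref{thm:main} does not apply, because $M$ is only enumerable.
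First we show that on every source, HSI compresses a sample as well as the shortest program for that sample does.

\begin{theorem}\label{thm:upper}
For every source $p$,
\[
\E_p\Bigl[\,\sup_n\ \log^+\frac{2^{-K(X_{1:n})}}{\Hd(X_{1:n})}\Bigr]\leq C,\qquad
\E_p\Bigl[\,\sup_n\ \max\{0,\Reg_n(\Hd,M)-K(n)\}\Bigr]\leq C.
\]
The same bounds hold for $H$.
\end{theorem}
\begin{proof}
Let $m(X)=2^{-K(X)}$ on nonempty datasets, and let $m_s$ be computable, finitely supported, rational approximations increasing to $m$.
For $a,v\geq0$, put
\[
\psi(a,v)=\begin{cases}v+v\ln(a/v)&\text{if }0<v<a,\\\min(a,v)&\text{otherwise.}\end{cases}
\]
This function is continuous, nondecreasing in both arguments, and at most $a$. For $a>0$, its right derivative in $v$ is $\ln^+(a/v)$, which is infinite at $v=0$.

We build a weighted sum $V$ of finite models, starting from $0$. Put
\[
\Psi_s(V)=\sum_X\psi(m_s(X),V(X))\leq1.
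\]
At step $s$ we examine a pair $(q,\varepsilon)$ consisting of a finite model and a positive rational, with each pair examined infinitely often.
Compute a lower bound for $\Psi_s(V+\varepsilon q)-\Psi_s(V)$ that is accurate to $2^{-s}$. If it exceeds $\varepsilon$, add $q$ to $V$ with weight $\varepsilon$.
By induction, the total weight after step $s$ is at most $\Psi_s(V)$, and hence at most $1$. In particular, each pair is accepted only finitely often.

Now let $V$ denote the limit. For every pair $(q,\varepsilon)$ and every finite set $F$ of nonempty datasets,
\[
\sum_{X\in F}\bigl[\psi(m(X),V(X)+\varepsilon q(X))-\psi(m(X),V(X))\bigr]\leq\varepsilon.
\]
Otherwise, by continuity and because the terms outside $F$ are nonnegative, the pair would be accepted at every sufficiently late examination.
Divide by $\varepsilon$ and let $\varepsilon\to0$. Then let $F$ exhaust the nonempty datasets, and let $q$ increase to $p$. We obtain
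\[
\E_p\sum_{n\geq1}\ln^+\frac{m(X_{1:n})}{V(X_{1:n})}\leq1.
\]
Lemma~\ref{lem:dom}(i) gives $V\leq C\Hd$, which proves the first bound.
The enumerable function $2^{-K(|X|)}M(X)$ has sum at most $1$, so it is at most $Cm(X)$. This proves the second.
The claims for $H$ follow from~\eqref{eq:chain}.
\end{proof}

For the lower bound, a competitor waits until the hyperprior has spent weight on datasets of size $n-1$. It then introduces a pattern that only $n$ documents can reveal.

\begin{theorem}\label{thm:lower}
For every $N\geq2$ there are an $n$ with $N<n\leq2N$ and a finite source $p$ such that
\[
\E_p\Reg_n(H,M)\geq\log N-K(N)-C.
\]
The same holds for the mixture of any enumerable hyperprior, with a constant depending on that hyperprior.
\end{theorem}
\begin{proof}
The last claim follows from the first, since $H$ dominates all such mixtures.
Regard $H$ as the mixture of a single hyperprior. Let $q^{[s]}$ be the last model it prints within $s$ steps of computation, or $0$ if there is none.
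Then $H_s(X)=\E\,q^{[s]}(X)$ is rational, computable and increases to $H(X)$ on nonempty datasets.

Let $\mathbb F$ be the field whose size $Q$ is the least prime above $6N^3$.
Computably identify the tuples $(u,v_1,\dots,v_{2N})\in\mathbb F^{1+2N}$ with distinct documents.
Call a dataset of these documents \textit{separated} if its $u$-values are distinct.

We will choose distinct coordinates $r_{N+1},r_{N+2},\dots$ in turn. Once $r_{N+1},\dots,r_n$ are chosen, define an exchangeable law $\mu_n$ as follows.
For each $N<t\leq n$, independently draw a uniform polynomial $f_t$ over $\mathbb F$ of degree less than $t-1$.
Then draw documents independently, with $v_{r_t}=f_t(u)$ for each $t$, and with $u$ and the other coordinates independent and uniform.
In particular, $\mu_N$ is the uniform i.i.d.\ law.
The values of $f_n$ at any $n-1$ distinct points are independent and uniform. Hence
\begin{equation}\label{eq:agree}
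\mu_n(X)=\mu_{n-1}(X)\qquad\text{for separated $X$ with }|X|\leq n-1.
\end{equation}

Start with $s_N=0$, and perform the following round for $n=N+1,\dots,2N$.
For each coordinate $r$ not yet chosen, let $G_{n,r}$ consist of the separated datasets of size $n$ in which $v_r$ agrees with a polynomial in $u$ of degree less than $n-1$, and no other unchosen coordinate does.
There are more than $N$ such sets and they are disjoint.
Choose $r_n$ so that $G_n:=G_{n,r_n}$ has $H_{s_{n-1}}(G_n)\leq1/N$.
Then wait for a time $s_n>s_{n-1}$ with $H_{s_n}(G_n)>3/N$.

Some wait never ends. To see this, let $a_s\in[0,1]$ be the total mass of $q^{[s]}$, so that $H_s$ gives datasets of size $n$ total mass $\E\,a_s^n$.
If round $n$ ends, then
\[
\frac2N<\E\bigl[a_{s_n}^n-a_{s_{n-1}}^n\bigr]\leq2\,\E\bigl[a_{s_n}^N-a_{s_{n-1}}^N\bigr],
\]
because $na^{n-1}\leq2Na^{N-1}$ on $[0,1]$.
If all $N$ rounds ended, summing would give $2<2$.
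Let $n$ be the round that does not end. Then $H(G_n)\leq3/N$.

Put $\rho_N(X)=\mu_{\max(N,|X|)}(X)$ if $X$ is separated and this law is ever defined, and $\rho_N(X)=0$ otherwise.
By~\eqref{eq:agree} this is a semimeasure, and it is enumerable uniformly in $N$.
So~\eqref{eq:Mdom} gives $M\geq C^{-1}2^{-K(N)}\mu_n$ on $G_n$.

Under $\mu_n$, a dataset of size $n$ fails to be separated with probability at most $n^2/(2Q)$. Given separation, each coordinate never chosen agrees with a polynomial of degree less than $n-1$ with probability $1/Q$. Therefore
\[
\mu_n(G_n)\geq1-\frac{2N^2+2N}{Q}\geq1-\frac1N.
\]
Apply the log-sum inequality on $G_n$, and use $H\leq CM$ outside it. This gives
\[
\E_{\mu_n}\Reg_n(H,M)\geq\mu_n(G_n)\log\frac{\mu_n(G_n)}{H(G_n)}-K(N)-C\geq\log N-K(N)-C.
\]
Since $\mu_n$ is a mixture of finitely many finite sources, one of them attains at least this value.
\end{proof}

We have $K(n)\leq\log n+O(\log\log n)$ in general, and $K(N)=O(\log\log N)$ for powers of two. The last two theorems thus give
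\[
\max_{t\leq n}\ \sup_p\ \E_p\Reg_t(H,M)=\log n\pm O(\log\log n),
\]
and likewise for $\Hd$.

\section{Applications}

Our results have three consequences for learning from datasets.
\begin{enumerate}
\item \textbf{HSI bounds every training algorithm.}
Let $\nu$ retrain an LLM on the documents seen so far and then predict the next one.
On any source, the expected test loss of $H$, averaged over the first $n$ training sets, exceeds that of $\nu$ by at most $(K(\nu)+C)/n$ bits per document.
The complexity counts the training code and anything built into it, but not the weights learned from the data.
Randomised training that halts almost surely is also covered: averaging over the seed gives a learner whose expected cumulative loss is no larger, by Jensen's inequality.

\item \textbf{HSI inherits every computable redundancy bound.}
Suppose that a learner $\nu$ satisfies $\E_p\log(p(X_{1:n})/\nu(X_{1:n}))\leq r(n,p)$ on some class of sources.
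Then $H$ satisfies the same bound with $K(\nu)+C$ added.
The class may be nonparametric, and its members may be incomputable.

\item \textbf{Ignoring order costs a constant.}
By Theorem~\ref{thm:match}, on exchangeable data any learner can be replaced by a computable, order-independent mixture of i.i.d.\ models, at an absolute constant cost.
Theorem~\ref{thm:lower} shows that this fails for enumerable predictors. In particular, as an unbounded method, concatenating the documents is sometimes better than conditioning any enumerable hyperprior, even on i.i.d.\ data.
\end{enumerate}

\subsection{Limitations}

The guarantees concern cumulative log loss, and do not compare the final trained models at a particular dataset size.
They also require an assumption such as exchangeability. On $n$ alternating copies of two documents, with $n$ even, an order-independent semimeasure gives probability at most $1/\binom n{n/2}$, while a fixed learner predicts perfectly.
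The predictor $H$ is incomputable, and the computable mixtures of Theorem~\ref{thm:match} use exhaustive searches with no useful time bound.
These mixtures are semimeasures; normalising their predictions can only reduce their loss.

\section{Related Work}

\subsection{Unbounded Sequence Prediction}

The idea of conditioning a hyperprior over Solomonoff priors on a dataset, and the claim that this is ideal, are due to \citet{Young2026}.
\citet{Hutter2007} explains how SolInd inherits the bounds of computable Bayesian mixtures over continuous classes.
\citet{Ebtekar2026} give distribution-free regret bounds for SolInd relative to an oracle.
In those results the competitors are dominated by the universal mixture. Our competitors need not be dominated by any mixture of i.i.d.\ models.

\subsection{Complete Class Theorems}

That decision rules can be matched by Bayesian ones is a classical theme going back to \citet{Wald1950}.
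\citet{Ryabko2018,Ryabko2020} develops it for sequence prediction over arbitrary classes of measures, a more general setting than ours, and shows that for some classes every prior has unbounded regret.
Among the open directions listed in~\citep{Ryabko2018} are infinite alphabets and a method for constructing the prior.
Theorem~\ref{thm:match} provides both for i.i.d.\ sources.
The tail-weight argument in Theorem~\ref{thm:laplace} is similar to Ryabko's lower bound.

\subsection{Algorithmic Statistics and Computable Measures}

\citet{VV2004} compare how well a string fits a model with the length of the corresponding two-part code. \citet{Milovanov2015} extends this theory to several independent strings.
Those results have logarithmic error terms that depend on the lengths of the strings.
Theorem~\ref{thm:upper} is related to their covering arguments, but concerns a mixture code on random samples and has constant error.
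Lemma~\ref{lem:definetti} shows that the theorem of \citet{FreerRoy2012} does not extend to enumerable semimeasures.

\subsection{Sources of the Techniques}

Using a fixed point to turn a bound that holds on average into one that holds for every outcome comes from Levin's neutral measure~\citep{Levin1976} and from defensive forecasting~\citep{Vovk2005}. We apply it on a tree of models.
The function $\sqrt R+r/\sqrt R$ of a ratio $r$ and its running maximum $R$, which underlies~\eqref{eq:potential}, is of Az\'ema--Yor type~\citep{AzemaYor1979}; see also \citet{Dawid2011}.
Rounding to a randomly shifted grid is familiar from \citet{SaksZhou1999} and from reproducible learning~\citep{ILPS2022}.
The greedy construction in Theorem~\ref{thm:upper} resembles the mixture approximation of \citet{LiBarron1999}, and the waiting strategy in Theorem~\ref{thm:lower} follows the game method of \citet{Gacs1983}.

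\section{Conclusion}

Continuous HSI matches every computable learner on every exchangeable source, losing at most the length of the learner's program plus a constant.
This gives a precise sense in which it is an ideal model of learning from a dataset, with no assumption that the data have a computable generator.
Discrete HSI has the same property up to $S(n)$, and this term is exact.
Against SolInd, the worst regret of both is logarithmic, and no enumerable hyperprior avoids this cost.

\end{document}
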